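# Model-free Change Point Analysis as a Gaussian Experiment: Le Cam Equivalence for Weak Changes under an Arbitrary Baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reduce model-free change point analysis for weak changes to the Gaussian mean change problem. The observations are independent, and their laws are exponential tilts of an unknown, completely arbitrary baseline. The tilts lie in a reproducing kernel Hilbert space (RKHS) with bounded kernel. We construct one randomized transformation that turns the data into an i.i.d. sample and an independent sequence of signals in white noise, and another that leads back. Both are exact when there is no change. For $K$ changes, with tilts of RKHS norm at most $\rho$ and supremum norm at most $\epsilon$, their Hellinger errors are $O\{(K\rho^2+n\epsilon^4)^{1/2}\log^2 n\}$ in every dimension. For Sobolev tilts on $\mathbb R^d$ with smoothness $s>d/2$ and size $\epsilon\le (K/n)^{s/(2s+d)}$, the Le Cam distance has order $\min\{1,n\epsilon^2,K\epsilon^{2-d/s}\}^{1/2}$, up to logarithmic factors. The same order holds for every $\epsilon\le1$ when the transformation is applied in time blocks of suitable length.

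## 1 Introduction

Xing, Shang, Miao and Du test for a change in a multivariate distribution by summing penalized likelihood ratios over all splits of the sample. To calibrate the sum, they replace the kernel features of the observations by Gaussian vectors, using Götze and Zaitsev [2011]. This step concerns one statistic under the null hypothesis, and it raises a larger question. Can the data themselves be exchanged for Gaussian data, without knowing their distribution and without losing information about the changes?

An answer would connect two literatures. Gaussian mean changes are understood in great detail [Liu et al., 2021, Verzelen et al., 2023]. Model-free guarantees are usually obtained one procedure at a time [Madrid Padilla et al., 2023, Hore and Ramdas, 2026].

We give a positive answer for independent observations and weak changes whose log-likelihood ratios lie in an RKHS with bounded kernel. The baseline may be discrete, singular or heavy-tailed. Theorem 1 compares the two experiments for all decision problems with bounded loss at once, and it preserves the level of tests exactly. Theorem 2 determines, up to logarithms, how many Sobolev changes of a given size the Gaussian description can accommodate.

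Nussbaum [1996], Brown et al. [2004] and Ray and Schmidt-Hieber [2018] prove equivalence with white noise for i.i.d. samples from smooth univariate densities. Jähnisch and Nussbaum [2003] let the density vary smoothly in time. Grama and Nussbaum [1998] and Reiß [2008] treat regression with a smooth regression function. These theorems do not cover abrupt changes or an unrestricted sampling distribution. Indeed, the i.i.d. equivalence already fails at smoothness $1/2$ [Brown and Zhang, 1998]. We therefore keep the pooled sample and make only the time order Gaussian. For finitely many contiguous directions, the efficiency of distribution-free statistics is classical [Hájek and Šidák, 1967]. Our alternatives are infinite-dimensional and need not be contiguous. Parametric tilts of an unknown baseline were used for change points by Guan [2004].

The proof borrows three ideas. Exchanging observations along a binary tree resembles the shuffle of Thorp [1973]. Embedding variables in Brownian motions and then rotating the motions comes from Eldan et al. [2020], who bound transport and entropy distances under a single law. The lower bound compares Bayes risks, following Brown and Zhang [1998].

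Section 2 gives the algorithms and Section 3 the main results. Section 4 states three lemmas, and Section 5 contains all proofs.

## 2 Algorithms

### 2.1 The two experiments

Let $\mathcal X$ be a standard Borel space. Let $\mathcal K$ be a measurable kernel with $\mathcal K(x,x)\le1$ and separable RKHS $\mathcal H$, whose norm is written $\|\cdot\|$. Then $\|g\|_\infty\le\|g\|$. For a probability measure $Q$, define the positive operator $\Sigma_Q$ by $\langle g,\Sigma_Qg\rangle=\operatorname{Var}_Q(g)$. A white noise is a centered linear Gaussian process $W(g)$, $g\in\mathcal H$, with variance $\|g\|^2$. We record it through its coordinates in a fixed orthonormal basis.

The parameter is $\vartheta=(P,\eta_1,\dots,\eta_n)$, where $P$ is any probability measure on $\mathcal X$ and $\eta_i\in\mathcal H$. Put

$$dP_i=\frac{e^{\eta_i}\,dP}{\int e^{\eta_i}\,dP},\qquad \bar P=\frac1n\sum_iP_i,\qquad \bar\eta=\frac1n\sum_i\eta_i .$$

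**The change point experiment.** We observe independent $X_i\sim P_i$, $i=1,\dots,n$. Their joint law is $E_\vartheta$.

**The Gaussian experiment.** We observe an i.i.d. sample $\xi=(\xi_1,\dots,\xi_n)$ from $\bar P$, together with

$$Y_i=\theta_i+W_i,\qquad \theta_i=\Sigma_P^{1/2}(\eta_i-\bar\eta),\qquad i=1,\dots,n. \tag{2.1}$$

The $W_i$ are independent white noises, independent of $\xi$. The joint law is $G_\vartheta$.

Thus (2.1) is the usual Gaussian mean change model with its time average set to zero. Its jumps satisfy $\|\theta_i-\theta_j\|^2=\operatorname{Var}_P(\eta_i-\eta_j)$.

We write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$ and $\ell=\log(en)$. Recall that $\mathrm{TV}\le H$, that $H^2\le\mathrm{KL}$, and that $H^2$ is subadditive over products. The Le Cam distance $\Delta$ over a parameter set is the larger of $\inf_{\mathsf S}\sup_\vartheta\mathrm{TV}(\mathsf SE_\vartheta,G_\vartheta)$ and $\inf_{\mathsf S'}\sup_\vartheta\mathrm{TV}(\mathsf S'G_\vartheta,E_\vartheta)$, where $\mathsf S$ and $\mathsf S'$ range over Markov kernels.

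### 2.2 The transformations

Start from $\mathcal P_0=\{\{1,\dots,n\}\}$. To obtain $\mathcal P_{k+1}$, split each $I\in\mathcal P_k$ with $|I|\ge2$ into a left part $I^-$ and a right part $I^+$ of size $b_I=\lfloor|I|/2\rfloor$. Singletons are kept. After $J=\lceil\log_2n\rceil$ rounds only singletons remain. We call the split intervals *nodes*.

For $j\le b_I$, the $j$th positions of $I^-$ and $I^+$ form the $j$th *pair* of the node $I$. Set

$$c_I=\Big(\frac{|I^-||I^+|}{|I|}\Big)^{1/2},\qquad u_I=c_I\Big(\frac{\mathbf 1_{I^-}}{|I^-|}-\frac{\mathbf 1_{I^+}}{|I^+|}\Big).$$

The vectors $u_I$ and $n^{-1/2}\mathbf 1$ form an orthonormal basis of $\mathbb R^n$.

The auxiliary randomness $\mathbf B$ has independent components. It consists of a white noise $Z^0$ and, for each node, a Brownian motion $B^I$ in $\mathbb R^{b_I}$ and a cylindrical Brownian motion $\tilde B^I$ on $\mathcal H$. Let $\tau_j^I$ be the exit time of $B_j^I$ from $(-1,1)$, and let $\sigma_j^I=B_j^I(\tau_j^I)$. The survival function $p(t)=\Pr(\tau_j^I\ge t)$ satisfies $\int_0^\infty p=1$ and $p(t)\le Ce^{-ct}$.

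We now define two functions of $(\xi,\mathbf B)$.

First, let $x^{(0)}=\xi$. Obtain $x^{(k+1)}$ from $x^{(k)}$ by exchanging the entries of the $j$th pair of each node $I\in\mathcal P_k$ whenever $\sigma_j^I=-1$. Put $X(\xi,\mathbf B)=x^{(J)}$.

Second, for a node $I\in\mathcal P_k$, let $(y_j,y_j')$ be the entries of $x^{(k)}$ in its $j$th pair. Define $A_t^I:\mathcal H\to\mathbb R^{b_I}$ by

$$(A_t^Ig)_j=\mathbf 1\{t\le\tau_j^I\}\,\frac{g(y_j)-g(y_j')}2 .$$

Let $A_t^I=V_t|A_t^I|$ be the polar decomposition, and put $U_t^Ig=(V_tg,\;g-V_t^*V_tg)$. This is an isometry of $\mathcal H$ into $\mathbb R^{b_I}\oplus\mathcal H$, and

$$U_t^I|A_t^I|g=(A_t^Ig,0). \tag{2.2}$$

Define $Y(\xi,\mathbf B)$ by

$$Z^I(g)=\int_0^\infty\sqrt{p(t)}\,\big\langle U_t^Ig,\;d(B^I,\tilde B^I)_t\big\rangle,\qquad Y_i=n^{-1/2}Z^0+\sum_Iu_I(i)Z^I. \tag{2.3}$$

For fixed $\xi$ these are Itô integrals, because $x^{(k)}$ involves only the motions of earlier rounds.

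**Algorithm 1** From the data to the Gaussian experiment (kernel $\mathsf S$)

1. Input: $X$. Draw $\mathbf B$.
2. Undo the exchanges, last round first, to find the $\xi$ with $X(\xi,\mathbf B)=X$.
3. Output $\xi$ and $Y(\xi,\mathbf B)$.

**Algorithm 2** From the Gaussian experiment to the data (kernel $\mathsf S'$)

1. Input: $(\xi,Y)$. With $\xi$ held fixed, draw $\mathbf B$ from its conditional law given $Y(\xi,\mathbf B)=Y$.
2. Output $X(\xi,\mathbf B)$.

The integrals and conditional laws have versions that are jointly measurable in $\xi$ [Stricker and Yor, 1978; Kallenberg, 2017, Chapter 1], and we fix such versions. Both algorithms depend only on $n$ and $\mathcal K$. Algorithm 2 serves to show that no information is lost. We make no claim about its computational cost.

## 3 Main Results

### 3.1 General kernels

Put $\rho=\max_i\|\eta_i\|$ and $T=\sum_{i<n}\|\eta_{i+1}-\eta_i\|$. If there are at most $K$ changes, then $T\le2K\rho$.

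**Theorem 1.** *In the setting of Section 2.1, the following statements hold for every $n$ and every $P$.*

*(a) If $\eta_1=\dots=\eta_n$, then $\mathsf SE_\vartheta=G_\vartheta$ and $\mathsf S'G_\vartheta=E_\vartheta$. Moreover, for any exchangeable input, Algorithm 1 returns independent white noises $Y_1,\dots,Y_n$ that are independent of $\xi$.*

*(b) There is a universal constant $C$ such that, for every $\vartheta$,*

$$\max\big\{H(\mathsf SE_\vartheta,G_\vartheta),\,H(\mathsf S'G_\vartheta,E_\vartheta)\big\}\le C\ell^2\Big(\rho T+\sum_{i=1}^n\|\eta_i\|_\infty^4\Big)^{1/2}. \tag{3.1}$$

No eigenvalue decay, dimension bound or minimal spacing is needed. The bound covers gradual drift as well as abrupt changes. Composing a decision rule with $\mathsf S$ or $\mathsf S'$ gives the following.

**Corollary 1.** *Suppose the right side of (3.1) is at most $\delta$ on a set $\Theta$, and consider any loss with values in $[0,1]$. Every rule in either experiment has a randomized counterpart in the other whose risk differs by at most $\delta$ on $\Theta$. The risks are equal whenever there is no change. In particular, the minimax risks over $\Theta$ differ by at most $\delta$. So do the maximin powers against $\Theta$ among tests that have level $\alpha$ for every baseline.*

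For an example, let $(\hat\lambda_\nu,\hat e_\nu)$ be the eigenpairs of the empirical covariance operator of $\xi$. Let $c_i^\tau$ be the CUSUM weights of Xing et al. The analogue of their summed statistic is

$$\frac1n\sum_\tau\sum_\nu\frac{\hat\lambda_\nu}{\hat\lambda_\nu+\lambda}\Big\{\sum_ic_i^\tau Y_i(\hat e_\nu)\Big\}^2 .$$

Given $\xi$, its null law is exactly that of a weighted sum of independent chi-square variables with known weights. This holds for every $n$, $\lambda>0$ and $P$. Under alternatives, its law is within the bound (3.1) of its law under (2.1).

### 3.2 Multivariate Sobolev changes

To treat larger changes as well, divide $\{1,\dots,n\}$ into consecutive blocks. Let $m_0$ and $m$ be the shortest and longest block lengths. The Gaussian experiment is now the product of the experiments of Section 2.1 over the blocks, each with its own $\bar P$ and $\bar\eta$. A single block gives the original comparison.

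Take $\mathcal X=\mathbb R^d$, and write $\|g\|_{H^t}^2=(2\pi)^{-d}\int(1+|w|^2)^t|\hat g(w)|^2dw$. Put

$$t_m=\frac d2+\frac1{\log(em)},\qquad \kappa_m^2=(2\pi)^{-d}\int(1+|w|^2)^{-t_m}dw\le C_d\log(em).$$

Let $\mathcal H=H^{t_m}(\mathbb R^d)$ with norm $\kappa_m\|\cdot\|_{H^{t_m}}$, so that $\mathcal K(x,x)=1$.

For $s>0$, $K\ge1$ and $0<\epsilon\le1$, let $\Theta(s,K,\epsilon)$ consist of all $\vartheta$ with arbitrary $P$, at most $K$ changes, and tilts $\eta_i\in\mathcal H$ satisfying

$$\|\eta_i\|_{H^s}\le1,\qquad \|\eta_i\|_\infty\le\epsilon,\qquad \|\eta_i\|_{L^2(dx)}\le\epsilon .$$

Membership of $\mathcal H$ is automatic when $s\ge t_m$. Let $\Delta$ be the Le Cam distance over this class, and define

$$R=\min\{n\epsilon^2,\;K\epsilon^{2-d/s}\}.$$

**Theorem 2.** *There are constants $c,C>0$ depending only on $(s,d)$, and an integer $n_0$ depending only on $d$, with the following properties.*

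*(a) If $s>d/2$, then*

$$\Delta\le C\log^{5/2}(em)\,\{R+\min(n,Km)\epsilon^4\}^{1/2}.$$

*This bound is achieved by running Algorithms 1 and 2 in each block.*

*(b) If $s>0$ and $m_0\ge\max\{n_0,\min(n,\epsilon^{-d/s})\}$, then $\Delta\ge c\min(1,R)^{1/2}$. This holds even when $P$ is known to be uniform on $[0,1]^d$.*

Given the blocks, the algorithms use no knowledge of $P$, $s$, $K$ or $\epsilon$.

**Corollary 2.** *Let $s>d/2$ and $n\ge n_0$. Then*

$$c\min(1,R)^{1/2}\le\Delta\le C\log^{5/2}(em)\min(1,R)^{1/2}$$

*in each of the following settings.*

*(i) There is one block and $\epsilon\le(K/n)^{s/(2s+d)}$.*

*(ii) The size $\epsilon\le1$ is arbitrary. With $q=\lceil n_0\epsilon^{-2-d/s}\rceil$, there is one block if $n<2q$, and otherwise all block lengths lie in $[q,2q)$.*

*Proof.* In both settings $\min(n,Km)\epsilon^4\le CR$, and the condition of Theorem 2(b) holds. □

For one change, setting (i) contains the classical testing rate $n^{-2s/(4s+d)}$ and the estimation rate $n^{-s/(2s+d)}$. Theorem 2 also gives three exact thresholds, for $n\ge n_0$.

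- Take one block, $s>d/2$, $K=\lceil n^a\rceil$ with $0\le a\le1$, and $\epsilon=n^{-b}$ with $b>1/4$. Then $\Delta\to0$ if and only if $b>1/2$ or $a<b(2-d/s)$.
- In setting (ii), $\log(em)\le C\log(e/\epsilon)$. For bounded $K$ it follows that $\Delta\to0$ if and only if $\epsilon\to0$, whatever the growth of $n$.
- With one block and $s\le d/2$, equivalence requires $n\epsilon^2\to0$, in which case no change is detectable. So the RKHS condition $s>d/2$ is needed for any nontrivial equivalence.

We do not determine the exact logarithmic factor, or the order of the one-block distance for $\epsilon$ beyond setting (i). Dependent observations and unbounded log-likelihood ratios are not covered.

## 4 Additional Lemmas

In Lemmas 1 and 2 and in the proof of Theorem 1, all constants are universal. The first lemma controls operator square roots in one direction at a time, which keeps the dimension out of (3.1).

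**Lemma 1.** *Let $M,N$ be bounded positive semidefinite operators on $\mathcal H$ with $\|N\|\le n$, and let $g\in\mathcal H$.*

*(a) Suppose $M=\sum_jv_j\otimes v_j$ is a finite sum with independent random vectors satisfying $\|v_j\|\le1$, and $\mathbb EM=N$. Then*

$$\mathbb E\|(M^{1/2}-N^{1/2})g\|^2\le C\ell\|g\|^2 .$$

*(b) Suppose $(1-u)N\preceq M\preceq(1+u)N$ with $0\le u\le1/2$. Then*

$$\|(M^{1/2}-N^{1/2})g\|\le C\big(\|g\|+u\ell\|N^{1/2}g\|\big).$$

For an interval $I$, let $P_I$ and $\eta_I$ be the averages of $P_i$ and $\eta_i$ over $I$. Put

$$r_I=\frac{dP_I}{dP},\qquad \epsilon_I^4=\frac1{|I|}\sum_{i\in I}\|\eta_i\|_\infty^4 .$$

For a node, put $\delta_I=\eta_{I^-}-\eta_{I^+}$. The second lemma shows that the observations can serve as one another's reference sample.

**Lemma 2.** *Suppose $\max_i\|\eta_i\|_\infty\le c_0$, a small universal constant. For every node $I$,*

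$$\|r_I-1\|_\infty+\|\delta_I\|_\infty\le C\epsilon_I\le1/2 .$$

*Let $Q_I$ have $P^{\otimes|I|}$-density*

$$\prod_{i\in I}r_I(x_i)\prod_{j\le b_I}\Big\{1+\frac{\delta_I(z_j)-\delta_I(z_j')}2\Big\},$$

*where $(z_j,z_j')$ is the $j$th pair of $x$. Then $Q_I$ is a probability measure, and*

$$H^2\big(P_{I^-}^{\otimes|I^-|}\otimes P_{I^+}^{\otimes|I^+|},\,Q_I\big)\le C\big(\|\delta_I\|_\infty^2+|I|\epsilon_I^4\big).$$

**Lemma 3.** *Let $S$ be a sum of $M$ independent signs with means $\beta_1,\dots,\beta_M$. Put $\Psi(x)=\frac12+\frac12\max\{-1,\min(1,x/(4\sqrt M))\}$. Then*

$$\mathbb E\Psi(S)\le\frac12+\frac{\sum_u|\beta_u|}{8\sqrt M}.$$

*If $\beta_u\ge\beta$ for all $u$, where $0\le\beta\le M^{-1/2}$, then $\mathbb E\Psi(S)\ge\frac12+\frac3{32}\sqrt M\beta$.*

## 5 Proof of Theorem 1

**Step 1: a common probability space.** Under $\mathbb P$, let $\xi\sim P^{\otimes n}$ be independent of $\mathbf B$. Define $X$ and $Y$ as in Section 2.2. Let $\mathcal F_k$ be generated by $\xi$, $Z^0$ and the motions of the nodes in $\mathcal P_0,\dots,\mathcal P_{k-1}$. We use two facts.

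(F1) Each $x^{(k)}$ has law $P^{\otimes n}$ and is independent of $\mathbf B$. This holds because $x^{(k)}$ is obtained from $\xi$ by a permutation that depends only on $\mathbf B$.

(F2) Given $\mathcal F_k$, the $Z^I$ for the nodes $I\in\mathcal P_k$ are independent white noises. They are driven by independent motions, and the martingale defining $Z^I(g)$ has the deterministic quadratic variation $\|g\|^2\int_0^tp$.

By (F2) and orthonormality in (2.3), the $Y_i$ are independent white noises for every fixed $\xi$. By (F1), $\mathsf S$ is the conditional law of $(\xi,Y)$ given $X$ under $\mathbb P$. By construction, $\mathsf S'$ is the conditional law of $X$ given $(\xi,Y)$.

Using $P_1$ as the baseline proves the first assertion of (a). If the input of Algorithm 1 is exchangeable, then its $\xi$ is independent of $\mathbf B$. This proves the second assertion.

For (b), we may assume $\sum_i\|\eta_i\|_\infty^4\le c_0^4$, since otherwise (3.1) is trivial. Lemma 2 then applies.

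**Step 2: interpolating measures.** For each node put

$$v_I=c_I\Sigma_P^{1/2}\delta_I=\sum_iu_I(i)\theta_i,\qquad \Lambda_I=\exp\{Z^I(v_I)-\|v_I\|^2/2\}.$$

Let $L_k$ be the product of $\Lambda_I$ over the nodes of $\mathcal P_k$, and let

$$D_k=\prod_{I\in\mathcal P_k}\prod_{i\in I}r_I(x_i^{(k)}).$$

By (F2), $\mathbb E(L_k\mid\mathcal F_k)=1$. Hence

$$d\mathbb M_k=D_kL_kL_{k+1}\cdots L_{J-1}\,d\mathbb P,\qquad k=0,\dots,J,$$

defines probability measures.

The density of $\mathbb M_J$ depends only on $X$. Under $\mathbb M_J$, therefore, $X\sim E_\vartheta$ and $(\xi,Y)\sim\mathsf SE_\vartheta$.

The density of $\mathbb M_0$ depends only on $(\xi,Y)$. It gives $\xi$ the law $\bar P^{\otimes n}$ and shifts each $Z^I$ by $v_I$. Since $\sum_i\theta_i=0$, under $\mathbb M_0$ we have $(\xi,Y)\sim G_\vartheta$ and $X\sim\mathsf S'G_\vartheta$.

Both distances in (3.1) are consequently at most

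$$H(\mathbb M_J,\mathbb M_0)\le\sum_{k<J}H(\mathbb M_{k+1},\mathbb M_k). \tag{5.1}$$

Fix $k$. The common factor $L_{k+1}\cdots L_{J-1}$ has conditional mean one given $\mathcal F_{k+1}$. Identifying measures with their $\mathbb P$-densities, we obtain

$$H(\mathbb M_{k+1},\mathbb M_k)=H(D_{k+1},D_kL_k).$$

In Steps 3–5, $I$ ranges over the nodes of $\mathcal P_k$.

**Step 3: making the signs conditionally independent.** Put $\mu_j^I=\{\delta_I(y_j)-\delta_I(y_j')\}/2$ and

$$D_k'=D_k\prod_I\prod_{j\le b_I}(1+\sigma_j^I\mu_j^I).$$

If $(z_j,z_j')$ is the $j$th pair after the exchange, then

$$\sigma_j^I\mu_j^I=\frac{\delta_I(z_j)-\delta_I(z_j')}2,\qquad r_I(y_j)r_I(y_j')=r_I(z_j)r_I(z_j').$$

Thus $D_k'$, like $D_{k+1}$, is a function of $x^{(k+1)}$. It is the product of the densities of the $Q_I$ and the unchanged singleton factors. By (F1) and Lemma 2,

$$H^2(D_{k+1},D_k')\le C\sum_I\big(\|\delta_I\|^2+|I|\epsilon_I^4\big). \tag{5.2}$$

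**Step 4: replacing the signs by Gaussian shifts.** Write $\mathbb E'$ for expectation under $D_k'$. The densities $D_k'$ and $D_kL_k$ induce the same law on $\mathcal F_k$. Under that law the entries of $x^{(k)}$ are independent, and those in $I$ have law $P_I$.

Under $\mathbb P$, reflection symmetry makes $\sigma_j^I$ a fair sign independent of $\tau_j^I$. Therefore, under $D_k'$, the exit times are still independent with survival function $p$, and they are independent of $\mathcal F_k$.

Condition on $\mathcal F_k$, and drop the index $I$ where no confusion can arise. The factor $1+\sigma_j\mu_j$ is the terminal value of the martingale $1+\mu_jB_j(t\wedge\tau_j)$. By Girsanov's theorem, under $D_k'$ the motion $(B,\tilde B)$ has drift $(\beta_t,0)$, where

$$\beta_{t,j}=\mathbf 1\{t\le\tau_j\}\frac{\mu_j}{1+\mu_jB_j(t)} .$$

Under $D_kL_k$ it has drift $\sqrt{p(t)}\,U_tv_I$. Both drifts have finite expected energy. Using (2.2) and the fact that $U_t$ is an isometry, we get

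$$
\begin{aligned}
\mathrm{KL}(D_k'\,\|\,D_kL_k)&=\frac12\sum_I\mathbb E'\int_0^\infty\big\|(\beta_t,0)-\sqrt{p(t)}\,U_tv_I\big\|^2dt\\
&\le\sum_I\mathbb E'\int_0^\infty\Big\{|\beta_t-A_t\delta_I|^2+\big\||A_t|\delta_I-\sqrt{p(t)}\,v_I\big\|^2\Big\}dt .
\end{aligned}\tag{5.3}
$$

We have $|\mu_j|\le C\epsilon_I\le1/2$, and $|B_j(t)|\le1$ before the exit. Hence $|\beta_{t,j}-(A_t\delta_I)_j|\le2\mu_j^2\mathbf 1\{t\le\tau_j\}$. Since $\mathbb E'\tau_j=1$, the first term in (5.3) contributes at most $C|I|\epsilon_I^4$.

**Step 5: concentration of the design.** The operator $A_t^*A_t$ is the sum of the tensor squares of the vectors

$$\tfrac12\mathbf 1\{t\le\tau_j\}\{\mathcal K(y_j,\cdot)-\mathcal K(y_j',\cdot)\}.$$

Under $D_k'$ these vectors are independent, and their norms are at most one. The mean of $A_t^*A_t$ is $N_t=p(t)(b_I/2)\Sigma_{P_I}$. Decompose

$$
\begin{aligned}
|A_t|\delta_I-\sqrt{p(t)}\,v_I={}&(|A_t|-N_t^{1/2})\delta_I\\
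&+\sqrt{p(t)b_I/2}\,\big(\Sigma_{P_I}^{1/2}-\Sigma_P^{1/2}\big)\delta_I\\
&+\sqrt{p(t)}\,\big(\sqrt{b_I/2}-c_I\big)\Sigma_P^{1/2}\delta_I .
\end{aligned}
$$

By Lemma 1(a), the first term has mean square at most $C\ell\|\delta_I\|^2$. Its mean square is also at most $4\langle\delta_I,N_t\delta_I\rangle\le np(t)\|\delta_I\|^2$. Since $p$ decays exponentially, the integral of the smaller bound is at most $C\ell^2\|\delta_I\|^2$.

For the second term, Lemma 2 and the identity $\operatorname{Var}_Q(g)=\min_a\int(g-a)^2dQ$ give

$$(1-C\epsilon_I)\Sigma_P\preceq\Sigma_{P_I}\preceq(1+C\epsilon_I)\Sigma_P .$$

Apply Lemma 1(b) with $M=(b_I/2)\Sigma_{P_I}$ and $N=(b_I/2)\Sigma_P$, noting that $\|N^{1/2}\delta_I\|^2\le C|I|\epsilon_I^2$. The integrated square of the second term is at most $C(\|\delta_I\|^2+\ell^2|I|\epsilon_I^4)$.

Finally, $0\le c_I^2-b_I/2\le1/4$. The integrated square of the third term is therefore at most $\|\delta_I\|^2$.

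Combining these bounds with (5.2) and (5.3) yields

$$H^2(\mathbb M_{k+1},\mathbb M_k)\le C\ell^2\sum_I\big(\|\delta_I\|^2+|I|\epsilon_I^4\big).$$

The nodes of $\mathcal P_k$ are disjoint, so $\sum_I|I|\epsilon_I^4\le\sum_i\|\eta_i\|_\infty^4$. Each $\|\delta_I\|$ is at most $2\rho$, and it is also at most the total variation of $(\eta_i)$ within $I$. Hence $\sum_I\|\delta_I\|^2\le2\rho T$. Substituting in (5.1) and using $J\le C\ell$ proves (3.1). □

### 5.1 Proof of Theorem 2

**Upper bound.** Put $\ell_m=\log(em)$. Consider a block of length $n'$ containing $K'$ changes. Let $\mathcal D$ be the larger of the two squared Hellinger errors of the algorithms on this block. If $K'=0$, then $\mathcal D=0$ by Theorem 1(a).

In any case,

$$\mathcal D\le Cn'\epsilon^2. \tag{5.4}$$

Indeed, setting all tilts to zero moves the law in each experiment by at most $C\sqrt{n'}\epsilon$ in Hellinger distance, and the algorithms are exact at zero tilts.

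We claim that, for $K'\ge1$,

$$\mathcal D\le C\ell_m^5\big(K'\epsilon^{2-d/s}+n'\epsilon^4\big). \tag{5.5}$$

If $\epsilon^{-d/s}\ge m$, this follows from (5.4). It also follows from (5.4) if $s<t_m$, because $m$ is then bounded in terms of $(s,d)$.

In the remaining case, Hölder's inequality in the Fourier domain gives

$$\|\eta_i\|^2\le C\ell_m\,\epsilon^{2(1-t_m/s)}=C\ell_m\,\epsilon^{2-d/s}\big(\epsilon^{-d/s}\big)^{2/(d\ell_m)}\le C\ell_m\,\epsilon^{2-d/s}.$$

Theorem 1(b), with $T\le2K'\rho$, now gives (5.5).

At most $K$ blocks contain a change, and their total length is at most $\min(n,Km)$. Sum each of (5.4) and (5.5) over these blocks, and take the smaller sum. This proves (a).

**Lower bound.** The idea is that a short regime leaves most spatial cells empty, whereas white noise carries some information about every cell.

Let $P$ be uniform on $[0,1]^d$. Fix a nonzero smooth function $\varphi$, compactly supported in $(0,1)^d$, with $|\varphi|\le1$, that is odd under $x_1\mapsto1-x_1$. A constant $\nu\in(0,1/2]$ depending only on $\varphi$ will be chosen below. Let $n_0$ be the smallest $d$th power of an integer with $\nu n_0\ge1$.

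Put $K_1=\min(K,\lfloor n/n_0\rfloor)$. Let $D=N^d$ be the largest $d$th power of an integer not exceeding $\max\{n_0,\min(\epsilon^{-d/s},n/K_1)\}$. Then

$$n_0\le D\le m_0,\qquad 2^{-d}\min(n,K\epsilon^{-d/s})\le K_1D\le n .$$

Cut each block of length $n'$ into $\lfloor n'/D\rfloor$ consecutive pieces of length at least $D$. This gives at least $K_2=\lceil K_1/2\rceil$ pieces. For $k\le K_2$, let $S_k$ consist of the first $h=\lfloor\nu D\rfloor$ times in the $k$th piece. Note that $\nu D/2\le h\le\nu D$.

Divide the cube into $D$ equal subcubes, indexed by $j$, and let $\varphi_j$ be the copy of $\varphi$ rescaled to subcube $j$ with its height unchanged. Put $M=K_2D$ and $a=c_2\min(\epsilon,M^{-1/2})$. For $\omega\in\{-1,1\}^M$ define

$$\eta_i=a\sum_j\omega_{kj}\varphi_j\quad(i\in S_k),\qquad \eta_i=0\quad\text{at all other times}.$$

There are at most $2K_2-1\le K$ changes. Differentiation at integer orders, followed by interpolation, gives $\|\eta_i\|_{H^s}\le CaN^s$. Since $N^s\le n_0^{s/d}/\epsilon$, these parameters lie in $\Theta(s,K,\epsilon)$ when $c_2\le1$ is small enough.

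Give $\omega$ the uniform prior. The decision is a sign vector $\hat\omega$, and its gain is $\Psi(\sum_{k,j}\omega_{kj}\hat\omega_{kj})\in[0,1]$.

*The change point experiment.* Since $\varphi$ is odd, the normalizing constants do not depend on $\omega$, and each subcube has probability $1/D$. The posterior signs are thus independent, with means

$$\tanh\Big\{a\sum_{i\in S_k}\varphi_j(X_i)\Big\}.$$

Each of these has expected absolute value at most $ah/D\le a\nu$. Apply Lemma 3 conditionally on the data and the decision. Every rule has expected gain at most $\frac12+\frac18\nu a\sqrt M$.

*The Gaussian experiment.* The vectors $\phi_j=\Sigma_P^{1/2}\varphi_j/\|\varphi_j\|_{L^2}$ are orthonormal in $\mathcal H$. Given $\omega$, the statistics

$$\zeta_{kj}=h^{-1/2}\sum_{i\in S_k}Y_i(\phi_j)$$

are independent normal variables with unit variance and means

$$a\sqrt{h/D}\,\|\varphi\|_{L^2}\,(\omega_{kj}-\bar\omega_{kj}).$$

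Here $\bar\omega_{kj}$ comes from the time average over the block containing $S_k$. The segments occupy at most a fraction $\nu$ of each block, so $|\bar\omega_{kj}|\le\nu\le1/2$.

Take $\hat\omega_{kj}=\operatorname{sign}\zeta_{kj}$. Given $\omega$, the signs $\omega_{kj}\hat\omega_{kj}$ are independent with means at least $c_1a\sqrt\nu$, where $c_1\in(0,1]$ depends only on $\varphi$. This lower bound is at most $M^{-1/2}$. By Lemma 3, the expected gain is at least $\frac12+\frac3{32}c_1\sqrt\nu\,a\sqrt M$.

Choose $\nu$ so that $\nu/8\le3c_1\sqrt\nu/64$. The Bayes gains then differ by at least a constant times $a\sqrt M$. That difference is a lower bound for $\Delta$, because the gain lies in $[0,1]$. Finally,

$$a\sqrt M=c_2\min(1,\epsilon\sqrt M)\ge c\min(1,R)^{1/2},$$

which proves (b). □

### 5.2 Proof for Lemmas 1, 2 and 3

*Proof of Lemma 1.* The integral representation of the square root gives

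$$M^{1/2}-N^{1/2}=\frac1\pi\int_0^\infty\gamma^{1/2}(M+\gamma)^{-1}(M-N)(N+\gamma)^{-1}d\gamma .$$

The product of the three operators equals $(N+\gamma)^{-1}-(M+\gamma)^{-1}$, whose norm is at most $1/\gamma$. The range $\gamma\le1$ therefore contributes at most $\|g\|$ when applied to $g$. Put $w(\gamma)=\|N^{1/2}(N+\gamma)^{-1}g\|$.

(a) For any fixed $f\in\mathcal H$, independence gives

$$\mathbb E\|(M-N)f\|^2\le\sum_j\mathbb E\|v_j\|^2\langle v_j,f\rangle^2\le\langle f,Nf\rangle .$$

The integrand applied to $g$ thus has root mean square at most $\gamma^{-1/2}w(\gamma)$.

The spectral theorem gives $\int_0^\infty w^2\,d\gamma\le\|g\|^2$. By the Cauchy–Schwarz inequality, the integral of $\gamma^{-1/2}w(\gamma)$ over $[1,n]$ is at most $\sqrt{\log n}\,\|g\|$. Since $w(\gamma)\le\sqrt n\|g\|/\gamma$, its integral over $(n,\infty)$ is at most $2\|g\|$. Minkowski's inequality proves (a).

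(b) The assumption implies

$$|\langle f',(M-N)f\rangle|\le u\|N^{1/2}f'\|\,\|N^{1/2}f\| .$$

The integrand applied to $g$ therefore has norm at most $u\gamma^{1/2}\|N^{1/2}(M+\gamma)^{-1}\|\,w(\gamma)$. Since $N\preceq2M$ and $\|N\|\le n$,

$$\|N^{1/2}(M+\gamma)^{-1}\|\le\min(\gamma^{-1/2},\sqrt n/\gamma).$$

Also $w(\gamma)\le\|N^{1/2}g\|/\gamma$. The integral over $\gamma\ge1$ is at most $u(\log n+2)\|N^{1/2}g\|$, which proves (b). □

*Proof of Lemma 2.* Write $g^\circ=g-\int g\,dP$. Taylor expansion gives $dP_i/dP=1+\eta_i^\circ+O(\|\eta_i\|_\infty^2)$ uniformly on $\mathcal X$. Averaging and applying Jensen's inequality, we obtain

$$r_I=1+\eta_I^\circ+O(\epsilon_I^2),\qquad \|\eta_I\|_\infty\le\epsilon_I .$$

Both parts of $I$ have size at least $|I|/3$, so $\epsilon_{I^\pm}\le3^{1/4}\epsilon_I$. This proves the first assertion for small $c_0$. By antisymmetry, each pair factor of $Q_I$ integrates to one.

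Next,

$$\eta_{I^-}=\eta_I+\frac{|I^+|}{|I|}\delta_I,\qquad \eta_{I^+}=\eta_I-\frac{|I^-|}{|I|}\delta_I,$$

and both fractions are within $1/(2|I|)$ of $1/2$. Hence the two pair densities

$$r_{I^-}(z)r_{I^+}(z')\qquad\text{and}\qquad r_I(z)r_I(z')\Big\{1+\frac{\delta_I(z)-\delta_I(z')}2\Big\}$$

both equal

$$1+\eta_I^\circ(z)+\eta_I^\circ(z')+\frac{\delta_I(z)-\delta_I(z')}2+O\Big(\frac{\|\delta_I\|_\infty}{|I|}+\epsilon_I^2\Big).$$

They are bounded below by a positive constant. Their squared Hellinger distance is therefore at most $C(\|\delta_I\|_\infty^2/|I|^2+\epsilon_I^4)$.

If $|I|$ is odd, one position is unpaired. It contributes $H^2(P_{I^-},P_I)\le C(\|\delta_I\|_\infty^2+\epsilon_I^4)$. Summing over the independent factors completes the proof. □

*Proof of Lemma 3.* Regard $f=\mathbb E\Psi(S)$ as a function of the means. By symmetry, $f(0)=1/2$. If $S_{-u}$ is the sum without the $u$th sign, then

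$$\frac{\partial f}{\partial\beta_u}=\frac12\mathbb E\{\Psi(S_{-u}+1)-\Psi(S_{-u}-1)\}\in\Big[0,\frac1{8\sqrt M}\Big].$$

This gives the upper bound.

If all means lie in $[0,M^{-1/2}]$, Chebyshev's inequality gives $\Pr(|S_{-u}|\le3\sqrt M)\ge3/4$. Each partial derivative is then at least $3/(32\sqrt M)$. Integrating from $0$ to $(\beta,\dots,\beta)$ and using monotonicity gives the lower bound. □

## References

Lawrence D Brown and Cun-Hui Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *The Annals of Statistics*, 26(1):279–287, 1998.

Lawrence D Brown, Andrew V Carter, Mark G Low, and Cun-Hui Zhang. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *The Annals of Statistics*, 32(5):2074–2097, 2004.

Ronen Eldan, Dan Mikulincer, and Alex Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *The Annals of Probability*, 48(5):2494–2524, 2020.

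Friedrich Götze and A Yu Zaitsev. Estimates for the rate of strong approximation in Hilbert space. *Siberian Mathematical Journal*, 52(4):628, 2011.

Ion Grama and Michael Nussbaum. Asymptotic equivalence for nonparametric generalized linear models. *Probability Theory and Related Fields*, 111:167–214, 1998.

Zhong Guan. A semiparametric changepoint model. *Biometrika*, 91(4):849–862, 2004.

Jaroslav Hájek and Zbyněk Šidák. *Theory of Rank Tests*. Academic Press, 1967.

Rohan Hore and Aaditya Ramdas. Conformal changepoint localization. arXiv:2602.06267, 2026.

Michael Jähnisch and Michael Nussbaum. Asymptotic equivalence for a model of independent non identically distributed observations. *Statistics & Decisions*, 21:197–218, 2003.

Olav Kallenberg. *Random Measures, Theory and Applications*. Springer, 2017.

Haoyang Liu, Chao Gao, and Richard J Samworth. Minimax rates in sparse, high-dimensional change point detection. *The Annals of Statistics*, 49(2):1081–1112, 2021.

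Carlos Misael Madrid Padilla, Haotian Xu, Daren Wang, Oscar Hernan Madrid Padilla, and Yi Yu. Change point detection and inference in multivariable nonparametric models under mixing conditions. arXiv:2301.11491, 2023.

Michael Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *The Annals of Statistics*, 24(6):2399–2430, 1996.

Kolyan Ray and Johannes Schmidt-Hieber. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Mathematical Statistics and Learning*, 1:101–170, 2018.

Markus Reiß. Asymptotic equivalence for nonparametric regression with multivariate and random design. *The Annals of Statistics*, 36(4):1957–1982, 2008.

Christophe Stricker and Marc Yor. Calcul stochastique dépendant d'un paramètre. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 45:109–133, 1978.

Edward O Thorp. Nonrandom shuffling with applications to the game of Faro. *Journal of the American Statistical Association*, 68:842–847, 1973.

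Nicolas Verzelen, Magalie Fromont, Matthieu Lerasle, and Patricia Reynaud-Bouret. Optimal change-point detection and localization. *The Annals of Statistics*, 51(4):1586–1610, 2023.

Xin Xing, Zuofeng Shang, Hongyu Miao, and Pang Du. Model-free multivariate change point detection and localization with statistical guarantee, with supplement. *Statistica Sinica*, accepted. doi:10.5705/ss.202024.0320.
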